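# ONE BALANCED SAMPLE ORDER FOR CYCLIC LEARNING WITH PENALTY: DIMENSION-FREE ERROR BOUNDS FOR ANALYTIC NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reshuffling the samples in every cycle is generally thought to train backpropagation neural networks (BPNN) better than a fixed order. We construct one random order of the $J$ training samples, in polynomial time and from the data alone, and study cyclic learning with weight decay in that order. The data and the Euclidean norm of the initial weights are bounded, the depth is fixed, and the learning rate $\eta$ is small and constant. For entire activation functions, the output at any given input follows batch gradient descent within $O(\eta)$, with high probability and up to a logarithmic factor. The constant is independent of the input dimension, and also of the widths if the hidden activation vanishes at zero. This holds on bounded time intervals, and for arbitrarily long training if the gradient flow converges to a nondegenerate minimum. In the latter case, $T$ steps approximate the output at the minimum within $\tilde O(1/T)$, even for $T$ much smaller than $J$. Under a noise condition, almost cyclic learning with small rates and a bounded number of cycles cannot do better than order $T^{-1/2}$ near that minimum. For real analytic activations such as tanh we obtain a dimension-free rate $\tilde O(T^{-1/2-c})$. An example shows that no network-independent order gives the dimension-free $\tilde O(\eta)$ bound for tanh.

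*Keywords:* Weight decay, Backpropagation, Cyclic, Almost cyclic, Discrepancy

## 1. Introduction

Incremental backpropagation changes the weights after each training sample. Cyclic learning presents the samples in the same order in every cycle, and almost cyclic learning draws a new random order each time [2]. Both are cheap substitutes for batch learning, whose steps use all $J$ samples.

Wang, Wu and Zurada [1] studied the two methods with a weight decay penalty, called CBP-P and ACBP-P. Their convergence theorem treats both alike. In their simulations ACBP-P performed better, and they attributed this to its randomness. This raises the question whether randomness is really the advantage, and how well cyclic learning can do in a well chosen order.

Most later theory favors reshuffling. It gives convergence of the iterates under the Kurdyka–Łojasiewicz inequality [3] and better rates than sampling with replacement [4, 5, 6]. On strongly convex quadratic problems with a constant rate, the worst-case excess error after $M$ cycles is at least of order $1/M^2$ for a bad fixed order and $1/(JM^2)$ for a random fixed order. For reshuffling the corresponding lower bound is $1/(JM)^2+1/(JM^3)$ [7].

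Better orders exist [8, 9], and their quality is governed by partial sums of gradient errors [10, 11]. The GraB method [12] balances these sums and attains the best possible dependence on $J$ and $M$ for general smooth problems satisfying the Polyak–Łojasiewicz condition [13]. However, it reorders the data in every cycle, using gradients of the model being trained, and gains nothing in the first cycle. Its guarantee needs a learning rate $O(1/J)$ and, in Euclidean terms, depends on the number of weights. Low-rank thinning [14] replaces this number by an approximate rank of the gradients.

We show that for neural networks one fixed order, chosen before the network, already improves on the rate of a random order. The main points are the following.

1) *For entire activations, CBP-P in the balanced order follows batch learning within $\tilde O(\eta)$ on bounded time intervals, in every input dimension.*

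The estimate covers the output at any given training or test input and all weights above the first layer. It needs bounded data, fixed depth and a bounded initial norm, but no convexity or rank assumption. By comparison, the uniform coreset bounds of [15] for analytic functions of an inner product grow like the square root of the dimension. Kernel thinning [16] is dimension-free for the integral of one fixed function. Here the gradients being summed depend on the order itself, through the weights.

2) *If the gradient flow converges to a nondegenerate minimum, $T$ steps give output error $\tilde O(1/T)$ for these networks.*

This holds once $T$ exceeds a power of $\log J$, so it applies long before the first cycle ends.

3) *With small rates and a bounded number of cycles, ACBP-P has output error at least of order $T^{-1/2}$ near such a minimum.*

This holds for each problem that satisfies a noise condition, whereas the lower bounds in [7, 13] concern constructed worst cases.

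4) *For tanh and other real analytic activations, a smaller dimension-free gain remains, and some loss is unavoidable.*

If the constants may depend on the input dimension, the full gain holds for all smooth activations.

Several tools come from earlier work. Recursive halving is used in [16, 17, 18]. The signs come from the Gram–Schmidt walk [19], with an added identity block as in [20]. Sigmoidal predictors and networks were placed in the space of an inverse polynomial kernel in [21, 22]. The conformal change of variable in Lemma 6 is taken from Barvinok's interpolation method [23]. We combine these tools with an estimate for time-dependent sums along the order, and close the analysis of the training dynamics in a seminorm that does not see the input dimension.

Section 2 describes the algorithms. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. The proofs are in the Appendix.

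## 2. Algorithm Description

The training samples are $s^j=(x^j,O^j)\in\mathbb R^p\times\mathbb R$, $j=0,\dots,J-1$, with $\|x^j\|\le1$ and $|O^j|\le1$. The network has $L\ge2$ layers, with widths $n_0=p,n_1,\dots,n_{L-1}$ and $n_L=1$. Write $\hat v=(v,1)$, and let $G$ apply the hidden activation $g$ to each coordinate. For weights $w=(W_1,\dots,W_L)$ and an input $x$, put

$$h_0=x,\qquad z_l=W_l\hat h_{l-1},\qquad h_l=G(z_l)\ \ (l<L),\qquad y(w;x)=f(z_L). \tag{1}$$

The case $L=2$ is the network of [1], with biases. Weights carry the Euclidean (Frobenius) norm, and derivatives carry the operator norm.

Let $\ell(w;s)=\frac12(y(w;x)-O)^2$ and $\ell_j=\ell(\cdot\,;s^j)$. For $\lambda>0$ define

$$E_j(w)=\ell_j(w)+\lambda\|w\|^2,\qquad E=\frac1J\sum_jE_j,\qquad \xi_j=\nabla E_j-\nabla E. \tag{2}$$

As in [1], every step applies the full penalty gradient, which corresponds to the average in (2). If $V_l$ is $W_l$ without its last column, backpropagation gives

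$$\delta_L=(y-O)f'(z_L),\qquad \delta_l=g'(z_l)\circ V_{l+1}^T\delta_{l+1},\qquad \nabla_{W_l}\ell=\delta_l\hat h_{l-1}^T, \tag{3}$$

where $\circ$ is the coordinatewise product. Batch learning from $\bar w^0=w^0$ is

$$\bar w^{t+1}=\bar w^t-\eta\nabla E(\bar w^t). \tag{4}$$

### 2.1. Cyclic Learning of BP with Penalty (CBP-P)

Let $\pi$ be a permutation of $\{0,\dots,J-1\}$, extended periodically. CBP-P is

$$w^{t+1}=w^t-\eta\nabla E_{\pi(t)}(w^t). \tag{5}$$

### 2.2. Almost Cyclic Learning of BP with Penalty (ACBP-P)

ACBP-P uses (5) with an independent uniform permutation in each cycle. We allow it a different deterministic learning rate in each cycle.

### 2.3. The Balanced Order

Define the $J\times J$ matrix

$$K_{ij}=\frac14\left(\frac1{1-s^i\cdot s^j/4}+e^{-\|s^i-s^j\|}+\mathbf 1_{i=j}\right). \tag{6}$$

Each of its three parts is positive semidefinite, so $K\succeq I/4$. Also $K_{jj}\le1$. A Cholesky factorization gives vectors $u^j\in\mathbb R^J$ with $u^i\cdot u^j=K_{ij}$.

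A set $S$ of at least two sample indices is ordered as follows.

1. If $|S|$ is odd, put a uniformly chosen index in the first part.
2. Pair the remaining indices by any fixed rule.
3. Apply the Gram–Schmidt walk (Lemma 1) to the vectors $(u^i-u^{i'})/2$, one for each pair $(i,i')$. If a pair gets the sign $+1$, put $i$ in the first part and $i'$ in the second. Otherwise do the reverse.
4. Order both parts recursively with fresh randomness, and list the first part before the second.

Applied to all indices, this gives the *balanced order* $\pi$. It takes polynomially many arithmetic operations and uses no information about the network, $\lambda$, $\eta$ or $w^0$.

## 3. Summary of Main Results

For an input $x$ with $\|x\|\le1$, put

$$\Pi_xw=(W_1\hat x,W_2,\dots,W_L),\qquad \|w\|_x=\|\Pi_xw\|\le\sqrt2\,\|w\|. \tag{7}$$

We use the following assumptions.

(A1) $g$ and $f$ are infinitely differentiable on $\mathbb R$.

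(A2) $\|w^0\|\le B$, and $|g(0)|\sqrt{n_l}\le B$ for each hidden layer.

(A3) There is a stationary point $w^*$ with $\nabla^2E(w^*)\succeq\mu I$, $\mu>0$, such that the gradient flow of $E$ from $w^0$ satisfies $\|w(\tau)-w^*\|\le De^{-\mu\tau/2}$ for all $\tau\ge0$.

(A4) At a stationary point $w^*$ and an input $x$, the numbers $\beta_j=\nabla_wy(w^*;x)\cdot\nabla^2E(w^*)\xi_j(w^*)$ satisfy $\frac1J\sum_j\beta_j^2\ge\sigma^2>0$.

If $g(0)=0$, then (A2) does not restrict the widths. Every gradient flow that converges to a nondegenerate minimum satisfies (A3) for some $\mu$ and $D$.

Constants may depend on $L,g,f,\lambda,B$, and on $\tau,\mu,D,\sigma,d$ when these occur in a statement. They do not otherwise depend on the data, on $J$ or on the widths. We distinguish three cases, each with an exponent $\theta$.

| Case | Activations $g,f$ | Examples | Exponent | Constants depend on $p$ |
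|---|---|---|---|---|
| (a) | entire | identity, erf, GELU, sine | $\theta=0$ | no |
| (b) | real analytic | tanh, logistic, softplus, SiLU | $\theta=\theta(L,g,f,\lambda,B)<1/2$ | no |
| (c) | any satisfying (A1) | all of the above | $\theta=0$ | yes |

For $J,T\ge2$ and $0<\alpha<1$, write

$$\Lambda=\log(2JT/\alpha),\qquad m=\min\{J,1/\eta\}.$$

**Theorem 3.1.** *Assume (A1) and (A2), and let $\tau>0$. There are constants $c,C>0$ such that the following holds whenever $\eta\Lambda^2\le c$ and $\eta T\le\tau$. For each $x$ with $\|x\|\le1$, with probability at least $1-\alpha$, CBP-P in the balanced order satisfies, for all $t\le T$,*

$$\|w^t-\bar w^t\|_x+|y(w^t;x)-y(\bar w^t;x)|\le C\Lambda\,\eta\,m^\theta, \tag{8}$$

$$\|w^t-\bar w^t\|\le C\Lambda\sqrt\eta,\qquad \|w^t\|\le C. \tag{9}$$

**Theorem 3.2.** *Under (A1)–(A3), Theorem 3.1 holds without the restriction $\eta T\le\tau$. If $\eta=2\log T/(\mu T)$ and $T\ge C\Lambda^3$, then for each $x$ with $\|x\|\le1$, with probability at least $1-\alpha$,*

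$$\|w^T-w^*\|_x+|y(w^T;x)-y(w^*;x)|\le C\Lambda^2\,T^{\theta-1}. \tag{10}$$

**Theorem 3.3.** *Assume (A1) and (A2), and let (A4) hold with $\|x\|\le1$, $\|w^*\|\le B$ and $\|w^0-w^*\|\ge d>0$. There are constants $c,r,\eta_0,N_0>0$, independent of $p$, with the following property. Run ACBP-P with rates in $(0,\eta_0]$ for $T=MN$ steps, where $N\ge N_0$ and either $N=J$, or $M=1$ and $N\le J$. Then*

$$\mathbb P\Big\{\max_{t\le T}\|w^t\|\le B,\ \ \|w^T-w^*\|\le r,\ \ |y(w^T;x)-y(w^*;x)|\le cM^{-3/2}T^{-1/2}\Big\}\le\frac14. \tag{11}$$

The bound $B$ in Theorem 3.3 may be chosen as large as one likes. In cases (a) and (c), the upper bound (10) lies below the lower bound in (11) for large $T$, provided that $M$ is small compared with $\sqrt J/\Lambda^2$. Within the first cycle, $T$ balanced samples achieve an accuracy for which a random order needs about $T^2$ samples, up to logarithms.

**Remark.** The theorems hold for each network chosen independently of the random order. One order therefore serves any finite list of networks, initial weights and test inputs, and the length of the list enters only through $\Lambda$.

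The rows of $V_1^t-\bar V_1^t$ lie in the span of the training inputs. Applying (8) to $x=0$ and to an orthonormal basis of this span gives $\|w^t-\bar w^t\|\le C\sqrt p\,\Lambda\eta m^\theta$. In the setting of (10), this yields $E(w^T)-E(w^*)\le Cp\Lambda^4T^{2\theta-2}$. These two bounds do depend on $p$.

No order can improve the factor $\eta$ in (8) in general, since $w^1-\bar w^1=-\eta\,\xi_{\pi(0)}(w^0)$.

## 4. Examples

### 4.1. Example 1: Regression with noisy targets

Draw the samples independently from a distribution with $\|x\|\le1$, $|O|\le1$ and $\operatorname{Var}(O\mid x)\ge\sigma_0^2>0$. Fix a network that satisfies (A1), with $f'$ nowhere zero. Suppose that the gradient flow of the expected penalized error converges from $w^0$ to a point $w_\infty\ne w^0$ with positive definite Hessian $H$.

By the uniform law of large numbers, almost surely $E$ converges to the expected error in $C^2$ on balls. For large $J$ it is therefore uniformly strongly convex near $w_\infty$ and has a minimum $w^*$ there, with $w^*\to w_\infty$. Its flow comes close to $w^*$ by a fixed time. Hence (A3) holds with $\mu,D$ independent of $J$.

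Let $x_0$ be any point in the support of the inputs, and put $q=\nabla_wy(w_\infty;x_0)$. The output bias ensures that $q\ne0$. The limit of $\frac1J\sum_j\beta_j^2$ is at least

$$\sigma_0^2\,\mathbb E\big(Hq\cdot\nabla_wy(w_\infty;x)\big)^2.$$

This is positive, because the integrand is continuous and equals $(q\cdot Hq)^2$ at $x_0$. So (A4) holds too.

For any fixed number of cycles, the output error of CBP-P at $x_0$ is thus $O(J^{-1}\log^2J)$ with high probability. The error of ACBP-P is at least of order $J^{-1/2}$, in the sense of (11). This includes the tanh networks used in [1].

### 4.2. Example 2: Parity and the limit for tanh

Let the inputs be the $J=2^p$ points of $p^{-1/2}\{0,1\}^p$, with all targets equal to 1. Take one hidden tanh unit and a linear output.

**Proposition 4.1.** *Let $B\ge32$, $\lambda>0$, $\eta=J^{-3}$, and let $p$ be large. There is a set $\mathcal W$ of at most $2(p+1)J$ initial weights of norm at most $B$ such that, for every order, some $w^0\in\mathcal W$ gives*

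$$\|w^{J/2}-\bar w^{J/2}\|_x\ge\eta\,J^{1/2-16/B}\qquad\text{at }x=0. \tag{12}$$

For any random order that does not depend on the network, some fixed $w^0$ then satisfies (12) with probability at least $1/|\mathcal W|$. Taking $\alpha=1/(2|\mathcal W|)$ gives $\Lambda=O(\log J)$, and here $m=J$. Hence a dimension-free bound of the form (8) for tanh requires $\theta\ge1/2-16/B$. The difference between cases (a) and (b) cannot be removed by a better ordering method.

## 5. Conclusions

Under the stated conditions, a fixed order computed from the data alone is more accurate than reshuffling when there are many samples and moderately many cycles. For entire activations it improves the output error from $T^{-1/2}$ to $\tilde O(T^{-1})$, with no dependence on the input dimension.

The constants can grow quickly with the depth, with $B$ and with $1/\lambda$. Computing the order may cost more than one training cycle, so it is most useful when many networks are trained on the same data. ReLU networks are not covered, and we report no numerical experiments.

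## Appendix

Subsection A treats CBP-P, Subsection B treats ACBP-P, and Subsection C proves Proposition 4.1. We begin with three known results and an elementary estimate.

**Lemma 1** ([19]). There are an absolute constant $c_0$ and a randomized polynomial-time algorithm which, given vectors $v_i$ of norm at most 1, returns signs $\varepsilon_i$ such that $\mathbb E\exp(a\cdot\sum_i\varepsilon_iv_i)\le\exp(c_0\|a\|^2)$ for every $a$.

**Lemma 2** ([24, Theorem 3.1]). Let $D_i$ be martingale differences in a Euclidean space, let $t,r>0$, and put $e_i=\mathbb E_{i-1}(e^{t\|D_i\|}-1-t\|D_i\|)$. Then

$$\mathbb P\Big(\Big\|\sum_iD_i\Big\|\ge r\Big)\le2e^{-tr}\operatorname{ess\,sup}\prod_i(1+e_i).$$

In particular, suppose that $(\mathbb E_{i-1}\|D_i\|^k)^{1/k}\le\sigma_i\sqrt k$ for all $k\ge2$, with deterministic $\sigma_i$. Then $1+e_i\le\exp(Ct^2\sigma_i^2)$. Thus $\|\sum_iD_i\|^2\le C\log(2/\alpha)\sum_i\sigma_i^2$ with probability at least $1-\alpha$.

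**Lemma 3** ([25]). Let the $n\times n$ matrix $\Gamma$ have zero row and column sums, and let $V^2=\sum\Gamma(k,j)^2/(n-1)>0$. For a uniform permutation $(j_k)$, the distribution function of $\sum_k\Gamma(k,j_k)/V$ differs from the standard normal one by at most $C\sum|\Gamma(k,j)|^3/(nV^3)$, where $C$ is absolute.

**Lemma 4.** Assume (A1) and (A2), and fix $B'$. On $\|w\|\le B'$, $\|s\|\le3$, the maps $z_l,y,\ell$ and their derivatives of any fixed order in $(w,s)$ are bounded independently of $p$ and the widths. For $w,w'$ in this ball, $\|x\|\le1$ and $|O|\le1$,

$$|y(w;x)-y(w';x)|+\|\nabla\ell(w;s)-\nabla\ell(w';s)\|\le C\|w-w'\|_x. \tag{13}$$

There is also a constant $B_1$ such that, for small $\eta$, all batch iterates satisfy $\|\bar w^t\|\le B_1$ and $\|\bar w^{t+1}-\bar w^t\|\le C\eta$.

*Proof:* The bilinear map $(W,h)\mapsto Wh$ has norm 1. The $k$-th derivative of $G$ sends $(v_1,\dots,v_k)$ to $g^{(k)}(z)\circ v_1\circ\dots\circ v_k$, so its norm is at most $\max_i|g^{(k)}(z_i)|$. Also $\|G(0)\|\le B$. The chain rule gives the first claim.

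By (1) and (3), neither $y$ nor $\nabla\ell$ changes if $W_1$ is replaced by $W_1\hat x\hat x^T/\|\hat x\|^2$. This replacement keeps $w,w'$ in the ball and makes their distance at most $\|w-w'\|_x$. This proves (13).

Finally, $E(w^0)\le C$ and $\lambda\|w\|^2\le E(w)$, so the sublevel set of $w^0$ lies in a ball of constant radius $B_1$. The gradient is bounded and Lipschitz on the ball of radius $B_1+1$. For small $\eta$, induction shows that no step of (4) increases $E$. ∎

### A. Analysis of CBP-P

For a real function $\psi$ on the sample indices, define

$$\|\psi\|_K^2=\psi^TK^{-1}\psi=\sup_{a\ne0}\frac{(a\cdot\psi)^2}{a^TKa}.$$

Then $\psi(j)=v\cdot u^j$ for a vector $v$ of norm $\|\psi\|_K$, and

$$\max_j|\psi(j)|\le\|\psi\|_K\le2\Big(\sum_j\psi(j)^2\Big)^{1/2}. \tag{14}$$

For vector-valued $\psi$, let $\|\psi\|_K^2$ be the sum over its coordinates, and let $\|\psi\|_\infty=\max_j\|\psi(j)\|$. For a sequence of such functions put $\mathrm{TV}_K(P)=\sum_r\|P_{r+1}-P_r\|_K$, and define $\mathrm{TV}_\infty$ in the same way.

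**Lemma 5.** Let $\phi_r=P_r+R_r$, $r=0,\dots,J-1$, be deterministic functions from the sample indices to a Euclidean space. For the balanced order, put

$$X=\sum_r\Big(\phi_r(\pi(r))-\frac1J\sum_j\phi_r(j)\Big).$$

With probability at least $1-\alpha$, and with an absolute constant $C$,

$$\|X\|\le C\sqrt{\log(2J)\log(2/\alpha)}\,\Big[\mathrm{TV}_K(P)+\min\Big\{\sqrt J\,\mathrm{TV}_\infty(R),\ \Big(\sum_r\|R_r\|_\infty^2\Big)^{1/2}\Big\}\Big].$$

*Proof:* Consider first one split of a set $S$, with first part $S'$. For scalar $\psi$ put

$$D(\psi)=\sum_{j\in S}\Big(\mathbf 1_{j\in S'}-\frac{|S'|}{|S|}\Big)\psi(j).$$

If $|S|$ is even, then $D(\psi)=\frac12\sum\varepsilon_{ii'}(\psi(i)-\psi(i'))$, where the sum is over the pairs. If $|S|$ is odd and $j_0$ is the unpaired index, there is the extra term $\frac12\big(\psi(j_0)-|S|^{-1}\sum_S\psi\big)$. This term is centered and bounded by $\|\psi\|_K$. Lemma 1, applied conditionally on $j_0$, and Hoeffding's lemma give

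$$\mathbb Ee^{tD(\psi)}\le e^{Ct^2\|\psi\|_K^2}\qquad(t\in\mathbb R).$$

So $D(\psi)$ is centered, and its $L^k$ norm is at most $C\sqrt k\,\|\psi\|_K$.

Only the values on $S$ matter. We may thus replace $P+R$ by $P+R\mathbf 1_S$ and use (14). For vector-valued functions, Minkowski's inequality in $L^{k/2}$ lets us add the squared bounds of the coordinates. This gives

$$\big(\mathbb E\|D(P+R)\|^k\big)^{2/k}\le Ck\big(\|P\|_K^2+|S|\,\|R\|_\infty^2\big),\qquad k\ge2. \tag{15}$$

Now reveal the splits one at a time, level by level. At each stage the positions are divided into deterministic intervals $I$, and each interval has been assigned a set $S_I$ of $|I|$ indices. Let $\phi_I$ be the average of $\phi_r$ over $r\in I$, and consider

$$\sum_I\sum_{j\in S_I}\phi_I(j).$$

Its final value minus its initial value is $X$. When $I$ is split into $I'$ and $I''$, it changes by $D(\phi_{I'}-\phi_{I''})$. So it is a martingale, and by (15) Lemma 2 applies with

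$$\sigma_I^2=C\big(\|P_{I'}-P_{I''}\|_K^2+|I|\,\|R_{I'}-R_{I''}\|_\infty^2\big).$$

The intervals of one level are disjoint, and each difference of averages is bounded by the variation inside $I$. On one level, the first terms therefore add up to at most $\mathrm{TV}_K(P)^2$, and the second terms to at most $J\,\mathrm{TV}_\infty(R)^2$. Since $|I'|,|I''|\ge|I|/3$, we also have

$$|I|\,\|R_{I'}-R_{I''}\|_\infty^2\le9\sum_{r\in I}\|R_r\|_\infty^2.$$

There are at most $\lceil\log_2J\rceil$ levels, and the claim follows. ∎

**Lemma 6.** Fix $x'$ with $\|x'\|\le1$. Put $F(w;s)=\Pi_{x'}\nabla\ell(w;s)$, and let $F(w)$ be its restriction to the samples. For every $m\ge1$ we can write $F(w)=P(w)+R(w)$ on $\|w\|\le B_1$, where $P$ is bounded by $A$ and $A$-Lipschitz in $\|\cdot\|_K$, $R$ is bounded by $\epsilon$ and $\epsilon$-Lipschitz in $\|\cdot\|_\infty$, and

$$A+\epsilon\sqrt m\le Cm^\theta. \tag{16}$$

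*Proof:* Let $\mathcal A$ be the space of series $\psi(s)=\sum_kT_k\cdot s^{\otimes k}$, with complex symmetric tensors $T_k$, for which

$$\|\psi\|_{\mathcal A}=\sum_k2^k\|T_k\|_F<\infty.$$

Symmetrization does not increase the Frobenius norm, so $\mathcal A$ is a commutative Banach algebra with unit. Evaluation at a sample is a continuous homomorphism. The first part of (6) gives

$$4a^TKa\ge\sum_k4^{-k}\Big\|\sum_ja_j(s^j)^{\otimes k}\Big\|_F^2,$$

and hence, for real $\psi$,

$$\|\psi\|_K\le2\|\psi\|_{\mathcal A}. \tag{17}$$

We give a vector or matrix with entries in $\mathcal A$ the Euclidean norm of the norms of its entries. For a numerical matrix $W$ and such vectors $v,v'$,

$$\|Wv\|\le\|W\|\|v\|,\qquad \|v'\circ v\|\le\max_i\|v_i'\|\,\|v\|,\qquad \|v'v^T\|\le\|v'\|\|v\|. \tag{18}$$

*Case (a).* An entire function, applied through its power series, is bounded and Lipschitz on each ball of $\mathcal A$. The sample $s=(x,O)$ enters $F$ only through $V_1x$, $x\cdot x'$ and $O$, because the first block of $F$ is $\delta_1(x\cdot x'+1)$. These three functions of $s$ have norms at most $2\|V_1\|$, $2$ and $2$. This is where the dimension $p$ drops out.

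Run (1) and (3) in $\mathcal A$, using (18) and $\|G(0)\|\le B$. By induction, $h_l$ for $l\ge1$, $\delta_l$ and $F$ are bounded and Lipschitz in $w$. By (17) we may take $P=F$ and $R=0$.

*Case (b).* Let $Z$ bound all $\|z_l\|$ for real $\|w\|\le B_1$ and $\|s\|\le3$. For some $r_0>0$, the activations extend holomorphically beyond the closed $2r_0$-neighborhood of $[-Z,Z]$. In either algebra $\mathbb C$ or $\mathcal A$, consider the open convex set

$$\mathcal N=\{t+a:\ t\in[-Z,Z],\ \|a\|<r_0\}.$$

The holomorphic functional calculus defines $g,g',f,f'$ on $\mathcal N$. By their Taylor series at $t$, these maps and their derivatives are bounded there. So they are Lipschitz on $\mathcal N$.

We run (1) and (3) on the scaled sample $\omega s$, with $\omega\in\mathbb C$, in two settings.

- In $\mathbb C$, let $s$ be a training sample, $-1<\operatorname{Re}\omega<2$ and $|\operatorname{Im}\omega|<2\kappa$. Put $\omega_0=\operatorname{Re}\omega$.
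- In $\mathcal A$, let $s$ be the variable and $|\omega|<2\kappa$. Put $\omega_0=0$.

In both settings, the entries of $z_l$ at $\omega_0$ are real numbers in $[-Z,Z]$. Induction on $l$ gives $\|z_l(\omega)-z_l(\omega_0)\|\le C|\omega-\omega_0|<r_0$, if $\kappa\le1/2$ is a small enough constant. As in case (a), $F(w;\omega s)$ is then bounded and Lipschitz in $w$, and it is holomorphic in $\omega$. The two settings agree at the samples for small $\omega$.

Put $\nu=1-e^{-1/\kappa}$, $\gamma=(1+\nu)/(2\nu)>1$, and

$$\omega(\zeta)=-\kappa\log(1-\nu\zeta).$$

Then $\omega(0)=0$ and $\omega(1)=1$. For $|\zeta|\le\gamma$ we have $-\kappa\log2\le\operatorname{Re}\omega\le1+\kappa\log2$ and $|\operatorname{Im}\omega|<\kappa\pi/2$. Choose $\varrho<1$ such that $|\omega(\zeta)|<2\kappa$ for $|\zeta|\le\varrho$, and expand

$$F(w;\omega(\zeta)s)=\sum_kU_k(w;s)\zeta^k.$$

The $U_k$ are real at the samples. By Cauchy's estimates, the bound and the Lipschitz constant of $w\mapsto U_k(w;\cdot)$ are at most $C\gamma^{-k}$ in $\|\cdot\|_\infty$, and at most $C\varrho^{-k}$ in $\mathcal A$. Take

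$$P=\sum_{k\le k_0}U_k,\qquad R=\sum_{k>k_0}U_k,\qquad k_0=\Big\lfloor\frac{\log m}{2\log(\gamma/\varrho)}\Big\rfloor.$$

Then $A\le C\varrho^{-k_0}$ and $\epsilon\le C\gamma^{-k_0}$. So (16) holds with

$$\theta=\frac{\log(1/\varrho)}{2\log(\gamma/\varrho)}<\frac12.$$

*Case (c).* The Fourier transform of $e^{-\|s\|}$ on $\mathbb R^{p+1}$ is a positive multiple of $(1+\|\cdot\|^2)^{-(p+2)/2}$. Fourier inversion, the Cauchy–Schwarz inequality and the second part of (6) give $\|\psi\|_K\le C_p\|\psi\|_{H^{p+1}}$, where $H^{p+1}$ is the Sobolev space.

Multiply $F$ by a smooth cutoff that equals 1 for $\|s\|\le2$ and vanishes for $\|s\|\ge3$. By Lemma 4, the sum of the squared Sobolev norms of its coordinates is at most $C_p$. For $F(w)-F(w')$ the sum is at most $C_p\|w-w'\|^2$. Take $P=F$ and $R=0$. ∎

We next isolate the gradient errors along the deterministic batch sequence. Define

$$a^t=-\sum_{k<t}\eta(1-2\lambda\eta)^{t-1-k}\,\xi_{\pi(k)}(\bar w^k),\qquad b^t=w^t-\bar w^t-a^t,\qquad \rho=\Lambda\eta m^\theta.$$

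Since $m\le1/\eta$, we have $\rho\le\Lambda\sqrt\eta$.

**Lemma 7.** For small $\eta$, with probability at least $1-\alpha/2$, all $t\le T$ and all $x'\in\{x,x^0,\dots,x^{J-1}\}$ satisfy

$$\|a^t\|_{x'}\le C\rho,\qquad \|a^t\|\le C\Lambda\sqrt\eta. \tag{19}$$

*Proof:* Fix $t$ and $x'$. The weights $c_k=\eta(1-2\lambda\eta)^{t-1-k}$, $0\le k<t$, are increasing, are at most $\eta$, and have sum at most $1/(2\lambda)$. Apply Lemma 5 to

$$\phi_r=\sum_{k<t,\ k\equiv r\ (\mathrm{mod}\ J)}c_kF(\bar w^k),$$

decomposed as in Lemma 6. Then $X=-\Pi_{x'}a^t$.

The sequence $c_kP(\bar w^k)$, extended by zero, has variation at most $2\eta A+CA\eta\sum_kc_k\le CA\eta$. Summing over residue classes does not increase the variation. So $\mathrm{TV}_K(P)\le CA\eta$, and likewise $\mathrm{TV}_\infty(R)\le C\epsilon\eta$.

If $\eta J\le1$, the first entry of the minimum in Lemma 5 is at most $C\epsilon\eta\sqrt m$. If $\eta J>1$, monotonicity shows that each residue class has total weight at most $\eta+1/(2\lambda J)\le C\eta$. The second entry is then at most $C\epsilon\sqrt\eta=C\epsilon\eta\sqrt m$. In both cases the bracket in Lemma 5 is at most $C\eta m^\theta$, by (16).

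For the full norm, repeat the argument with $\nabla\ell$ in place of $F$, taking $P=0$ and $\epsilon=C$. The bracket is then at most $C\eta\sqrt m\le C\sqrt\eta$. A union bound over at most $(J+2)T$ events proves (19). ∎

**Proof of Theorem 3.1:** Work on the event (19). For small $c$ we have $\|a^t\|\le1$. With $j=\pi(t)$, the definitions give $b^0=0$ and

$$b^{t+1}=(1-2\lambda\eta)b^t-\eta\big[\nabla\ell_j(\bar w^t+a^t+b^t)-\nabla\ell_j(\bar w^t+a^t)\big]+e^t, \tag{20}$$

where $e^t=-\eta[\nabla\ell_j(\bar w^t+a^t)-\nabla\ell_j(\bar w^t)]$. By (13) and (19),

$$\|e^t\|\le C\eta\|a^t\|_{x^j}\le C\eta\rho.$$

Thus $a^t$ drives $b^t$ only through the seminorms. As long as $\|b^t\|\le1$, Lemma 4 gives

$$\|b^{t+1}\|\le(1+C\eta)\|b^t\|+C\eta\rho. \tag{21}$$

Hence $\|b^t\|\le e^{C\tau}\rho$. This is less than 1 for small $c$, so the bound holds for all $t\le T$ by induction. Together with (19), (7) and (13), it gives (8) and (9). ∎

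For long training times we also need the Hessians to average out over short windows.

**Lemma 8.** Assume (A1)–(A3), and let $n\ge C\Lambda^2$. With probability at least $1-\alpha/2$, every window $I\subset[0,T)$ of $n$ consecutive steps satisfies

$$\Big\|\frac1n\sum_{t\in I}\nabla^2E_{\pi(t)}(w^*)-\nabla^2E(w^*)\Big\|\le\frac\mu4. \tag{22}$$

*Proof:* Complete cycles contribute nothing to $\sum_{t\in I}(u^{\pi(t)}-J^{-1}\sum_ju^j)$. Remove them, and apply Lemma 5 with $P=0$ and $R_r(j)=u^j$ at the remaining positions. By a union bound, these sums have norm at most $C\Lambda\sqrt n$ for all windows. On this event, every scalar $\psi$ satisfies

$$\Big|\frac1n\sum_{t\in I}\psi(\pi(t))-\frac1J\sum_j\psi(j)\Big|\le\frac{C\Lambda\|\psi\|_K}{\sqrt n}. \tag{23}$$

The error decreases along the gradient flow, so $\|w^*\|\le B_1$. Let $Z$ bound the norms $\|z_l\|$ as before. Choose polynomials $\tilde g,\tilde f$ within $\epsilon'$ of $g,f$ in $C^2[-Z-1,Z+1]$, with $\tilde g(0)=g(0)$. The corresponding map $\tilde G$ is within $C\epsilon'$ of $G$ in $C^2$ on the ball of radius $Z+1$, in every dimension. By the chain rule, the new loss $\tilde\ell$ satisfies $\|\nabla^2\tilde\ell_j(w^*)-\nabla^2\ell_j(w^*)\|\le\mu/16$, if $\epsilon'$ is a small enough constant.

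Let $U$ be a unit vector of weights. The argument for case (a) of Lemma 6 is valid for complex weights. It shows that the polynomial $\zeta\mapsto\tilde\ell(w^*+\zeta U;\cdot)\in\mathcal A$ is bounded by a constant for $|\zeta|\le1$. By Cauchy's estimate and (17), the function $\psi(j)=U\cdot\nabla^2\tilde\ell_j(w^*)U$ has $\|\psi\|_K\le C$, uniformly in $U$.

By (23), the left side of (22) is at most $\mu/8+C\Lambda/\sqrt n\le\mu/4$. ∎

**Proof of Theorem 3.2:** By Lemma 4, there is a constant $0<r\le1$ such that each $\nabla^2E_j$ is within $\mu/4$ of its value at $w^*$ on the ball of radius $3r$ about $w^*$. Choose $\tau_1$ with $De^{-\mu\tau_1/2}\le r/2$, and put $t_1=\lceil\tau_1/\eta\rceil$.

The sequence (4) is Euler's method for the gradient flow, with error $O(\eta)$ up to step $t_1$. So $\|\bar w^{t_1}-w^*\|\le r$ for small $c$. From then on, each batch step contracts the distance to $w^*$ by a factor at most $1-\mu\eta/2$. Therefore

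$$\|\bar w^t-w^*\|\le Ce^{-\mu\eta t/2}\qquad(t\ge0). \tag{24}$$

Let $n=\lceil\tau_2/\eta\rceil$, where $\tau_2$ is a small constant chosen below. For small $c$, we have $n\eta\le2\tau_2$ and Lemma 8 applies. Work on the events (19) and (22), so that $\|a^t\|\le r$. The preceding proof gives $\|b^t\|\le C_1\rho$ for $t\le\min\{t_1,T\}$.

Divide the later steps into windows of length $n$. Suppose that $\|b^t\|\le C_1\rho$ at the start of a window. By (21), $\|b^k\|\le C(C_1+1)\rho\le r$ throughout that window, for small $c$. There (20) reads

$$b^{k+1}=(I-\eta A_k)b^k+e^k,\qquad A_k=\int_0^1\nabla^2E_{\pi(k)}(\bar w^k+a^k+\vartheta b^k)\,d\vartheta.$$

The $A_k$ are symmetric and bounded. For a complete window, the choice of $r$ and (22) give $\sum_kA_k\succeq(\mu n/2)I$. If $\tau_2$ is small, it follows that

$$\Big\|\prod_k(I-\eta A_k)\Big\|\le\Big\|I-\eta\sum_kA_k\Big\|+C(n\eta)^2\le1-\frac{\mu n\eta}4.$$

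Hence

$$\|b^{t+n}\|\le(1-\mu n\eta/4)C_1\rho+Cn\eta\rho\le C_1\rho,$$

provided that $C_1$ is chosen large, and then $c$ small. Induction gives $\|b^t\|\le C\rho$ for all $t\le T$, which proves (8) and (9).

For $\eta=2\log T/(\mu T)$, the condition $T\ge C\Lambda^3$ implies $\eta\Lambda^2\le c$. The bound (24) at $t=T$ is $C/T$, and $\rho\le\Lambda\eta^{1-\theta}\le C\Lambda^2T^{\theta-1}$. This proves (10). ∎

### B. Analysis of ACBP-P

**Proof of Theorem 3.3:** Multiply the $E_j$ and $y$ by a smooth function of $\|w\|^2$ that equals 1 for $\|w\|\le B+1$ and vanishes for $\|w\|\ge B+2$. The event in (11) does not change. By Lemma 4, all derivatives up to order three are now globally bounded. Let $\tau_0\le1$ be small, and put $r=\tau_0$. The constants in $O(\cdot)$ below do not depend on $\tau_0$.

*Step 1: choice of a block.* If every rate is less than $\tau_0/(MN)$, then $\|w^T-w^0\|\le C\tau_0$. The event is then empty, once $\tau_0$ is small compared with $d$.

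Otherwise take the last cycle whose rate $\eta$ is at least $\tau_0/(MN)$. Consider the block of its last $n=\min\{N,\lfloor\tau_0/\eta\rfloor\}$ executed steps. We have

$$\tau_0/(2M)\le n\eta\le\tau_0,$$

and $n$ can be made as large as we wish through $N_0$ and $\eta_0$. The rates of all later steps add up to at most $\tau_0$.

Condition on everything except the order inside the block. This fixes the starting point $v$ of the block and its set $S$ of samples. The event in (11) forces $\|v-w^*\|\le C\tau_0$, so we assume this.

Write $E_S=n^{-1}\sum_{j\in S}E_j$, $q=\nabla_wy(w^*;x)$ and $H=\nabla^2E(w^*)$. Unconditionally, $S$ is a uniform $n$-subset. By Chebyshev's inequality, outside an event of probability at most $C/(n\tau_0^2)$,

$$\|\nabla E_S(w^*)\|\le\tau_0,\qquad \|(\nabla^2E_S(w^*)-H)q\|\le\tau_0,\qquad \frac1n\sum_{j\in S}\beta_j^2\ge\frac{\sigma^2}2. \tag{25}$$

We assume (25) as well.

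*Step 2: linearization.* Let $j_0,\dots,j_{n-1}$ be the uniform order of $S$, and let $v_k$ be the iterates in the block. Let $\bar v_k$ be the batch iterates for $E_S$ from $v$. Put $e_k=v_k-\bar v_k$ and $\xi_j^S=\nabla E_j-\nabla E_S$.

The vectors $\xi^S_{j_k}(\bar v_k)$ are bounded and centered, and the expected inner product of two distinct ones is $O(1/n)$. Their partial sums thus have second moment $O(n)$. Gronwall's inequality in $L^2$ gives

$$\mathbb E\|e_k\|^2\le C\eta^2n. \tag{26}$$

The final output is $\Psi(v_n)$, where $\Psi$ is $y(\cdot\,;x)$ composed with the later steps. Their total rate is at most $\tau_0$, so $\|\nabla^2\Psi\|\le C$ and $\nabla\Psi(\bar v_n)=q+O(\tau_0)$. Define

$$H_k=\nabla^2E_S(\bar v_k),\qquad q_n=\nabla\Psi(\bar v_n),\qquad q_k=(I-\eta H_k)q_{k+1}.$$

Taylor's formula gives

$$e_{k+1}=(I-\eta H_k)e_k-\eta\,\xi^S_{j_k}(\bar v_k)-\eta\nabla\xi^S_{j_k}(\bar v_k)e_k+O(\eta\|e_k\|^2).$$

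Summing the differences of $q_k\cdot e_k$, we obtain

$$\Psi(v_n)=\Psi(\bar v_n)+\sum_k\Gamma_0(k,j_k)+\mathcal R,\qquad \Gamma_0(k,j)=-\eta\,q_{k+1}\cdot\xi_j^S(\bar v_k), \tag{27}$$

where

$$\mathcal R=-\eta\sum_kY_k+O\Big(\|e_n\|^2+\eta\sum_k\|e_k\|^2\Big),\qquad Y_k=e_k\cdot\nabla\xi^S_{j_k}(\bar v_k)q_{k+1}.$$

The vectors $\nabla\xi^S_j(\bar v_k)q_{k+1}$, $j\in S$, are deterministic and bounded, and their sum is zero. Their average over the $n-k$ unused samples has $L^2$ norm at most $C/\sqrt{n-k}$. By (26), the conditional mean of $Y_k$ given the past therefore has $L^1$ norm at most $C\eta\sqrt{n/(n-k)}$. These bounds add up to $O(\eta n)$. The remaining martingale part of $\sum_kY_k$ has $L^2$ norm $O(\eta n)$, again by (26). Hence

$$\mathbb E|\mathcal R|\le C\eta^2n. \tag{28}$$

*Step 3: spread of the main term.* Throughout the block, (25) gives

$$\nabla E_S(\bar v_k)=O(\tau_0),\qquad H_kq_{k+1}=Hq+O(\tau_0),\qquad \xi^S_j(\bar v_k)=\xi_j(w^*)+O(\tau_0).$$

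Consequently,

$$\Gamma_0(k,j)-\Gamma_0(k-1,j)=-\eta^2\big(\beta_j+O(\tau_0)\big).$$

Put $\Gamma(k,j)=\Gamma_0(k,j)-n^{-1}\sum_i\Gamma_0(i,j)$. This changes the sum in (27) by a constant. The matrix $\Gamma$ has zero row and column sums, and

$$\Gamma(k,j)=-\eta^2\Big(\big(k-\tfrac{n-1}2\big)\beta_j+O(n\tau_0)\Big).$$

Fix $\tau_0$ small compared with $\sigma$. By (25), the number $V$ in Lemma 3 satisfies

$$V\ge c_1\eta^2n^{3/2}\ge\frac{c_1\tau_0^2}{4M^2\sqrt N}=\frac{c_1\tau_0^2}4M^{-3/2}T^{-1/2}.$$

Since $|\Gamma|\le C\eta^2n$, the error in Lemma 3 is $O(n^{-1/2})$. So the main term in (27) lies in any given interval of length $2V/5$ with probability at most $1/5+O(n^{-1/2})$. By (28), $\mathbb P(|\mathcal R|>V/10)=O(n^{-1/2})$. Therefore

$$\mathbb P\big(|\Psi(v_n)-y(w^*;x)|\le V/10\big)\le\tfrac15+O(n^{-1/2}).$$

Add the probability that (25) fails and take $n$ large. This proves (11). ∎

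### C. Proof of Proposition 4.1

Put $h=B/(2p)$, which is at most 1 for large $p$. For $S\subset\{1,\dots,p\}$, let $k_S(x)$ be the number of nonzero coordinates of $x$ in $S$. Let $\mathcal W$ consist of the networks

$$y=u\tanh z,\qquad z=h\,(k_S(x)-k'),\qquad u=\pm1,\quad k'\in\{0,\dots,p\}.$$

The input weights and the hidden bias each have norm at most $B/2$, so $\|w^0\|\le B$.

Given an order, let $\varepsilon_j=1$ on its first half and $\varepsilon_j=-1$ on its second half. By Lemma 4,

$$w^{J/2}-\bar w^{J/2}=-\frac\eta2\sum_j\varepsilon_j\nabla\ell_j(w^0)+O(\eta^2J^2). \tag{29}$$

By Parseval's identity on the cube, some $S$ satisfies $|\sum_j\varepsilon_j(-1)^{k_S(x^j)}|\ge\sqrt J$. Let $\nu_k$ be the sum of the $\varepsilon_j$ with $k_S(x^j)=k$. Then $\|\nu\|\ge\sqrt{J/(p+1)}$.

The Fourier transform of $\operatorname{sech}^2$ is $\Theta(\omega)=\pi\omega/\sinh(\pi\omega/2)$, which is positive and decreasing in $|\omega|$. Restricting the integral below to $|\omega|\le\pi/h$ gives

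$$\sum_{k,k'}\nu_k\nu_{k'}\operatorname{sech}^2(h(k-k'))=\frac1{2\pi}\int\Theta(\omega)\Big|\sum_k\nu_ke^{i\omega hk}\Big|^2d\omega\ge\frac{\Theta(\pi/h)}h\|\nu\|^2\ge e^{-\pi^2/(2h)}\|\nu\|^2.$$

Since $e^{-\pi^2/(2h)}=e^{-\pi^2p/B}\ge J^{-15/B}$, the Cauchy–Schwarz inequality gives a $k'$ with

$$Q:=\Big|\sum_k\nu_k\operatorname{sech}^2(h(k-k'))\Big|\ge\frac{J^{1/2-15/B}}{p+1}.$$

The derivative of $\ell_j$ with respect to the hidden bias is $(\tanh z-u)\operatorname{sech}^2z$. Its values for $u=-1$ and $u=1$ differ by $2\operatorname{sech}^2z$. For one of the two signs, the hidden bias coordinate of (29) therefore has absolute value at least $\eta(Q/2-C/J)$.

For large $p$ this exceeds $\eta J^{1/2-16/B}$. The hidden bias is a coordinate of $\Pi_0w$, so (12) follows. ∎
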